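# The Exact Risk of Adam under Heavy Tails: Sharp Dimension Dependence and a Second Phase Transition at $p=\frac{6+2\sqrt2}{7}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Under gradient noise with a bounded $p$-th moment, $1<p\le2$, Adam with $\beta_2=1-1/T$ and its best constant stepsize is known to converge uniformly exactly when $p>6/5$. That theorem holds the dimension $d$ fixed, and its bounds meet only after the stepsize is optimized. We determine the worst-case expected average squared gradient norm itself. Below a fixed constant level, one explicit formula gives this risk for every $d\ge2$, every stepsize and every $\beta_2\ge1-1/T$, up to factors depending only on $p$ and $\beta_1$. For $\beta_2=1-1/T$, the formula yields the exact joint rate in $(T,d)$ and the critical dimension $T^{\alpha_*(p)}$ at which convergence is lost. The exponent $\alpha_*$ jumps from $1-1/\sqrt2$ to $\sqrt2-1$ at $p=(6+2\sqrt2)/7$. Under finite variance, the best dimension-free rate is $T^{-1/3}$. Finally, $\beta_2=1-T^{-2/p}$ is rate-optimal in this family in every dimension $d\ge2$. For fixed $d$ it removes the transition at $6/5$ and gives $T^{-(p-1)/p}$, with no logarithm, for all $p>1$.

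## 1 Introduction

Measurements on neural networks suggest that gradient noise can have very heavy tails (Şimşekli et al., 2019; Zhang et al., 2020). The usual model keeps only a moment of order $p\in(1,2]$. For unclipped coordinatewise Adam (Kingma & Ba, 2015) with $\beta_2=1-1/T$, Anonymous (2026) found the best rate over constant stepsizes up to logarithms and discovered a transition at $p=6/5$. A preprint with the same title (Jin et al., 2026) closes the logarithmic gaps. Its rates for the expected average squared gradient norm are

$$
1\ \ (p\le\tfrac65),\qquad T^{\frac3p-\frac52}\ \ (\tfrac65<p<\tfrac43),\qquad T^{\frac1p-1}\sqrt{\log T}\ \ (\tfrac43\le p<2),\qquad T^{-\frac12}\ \ (p=2). \tag{1}
$$

These results fix the dimension before $T$ grows. The explicit constant of Anonymous (2026) is at least of order $d^6$, while the hard instances of both papers use one coordinate. Their upper and lower bounds at a given stepsize can also differ by a power of $T$. We remove both limitations, and we allow any longer second moment memory.

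Dimension matters because noise can raise the objective through some coordinates while an outlier freezes another coordinate that carries a large gradient. A sharp bound must count how many coordinates the noise can exploit. It must also allow for a single rare sample that produces both effects. We handle the first issue by *telescoping over frozen blocks*, and the second by measuring energy in a Lorentz norm fitted to the tail of the denominator.

Our contributions are the following.

- **A formula for the risk.** Theorems 1 and 2 bound the risk above and below by one explicit function of $(T,d,\gamma,\beta_2,v,\epsilon,L,\Delta,\sigma)$. The constants depend only on $(p,\beta_1)$.
- **Exact rates in every dimension.** Proposition 4 extends (1) to all pairs $(T,d)$, logarithms included. Corollary 5 identifies the critical dimension and a new discontinuous transition.
- **Optimal long memory.** Proposition 6 optimizes over $\gamma$ and $\beta_2\ge1-1/T$ together. In fixed dimension it improves (1) by a power of $T$ for $p<4/3$, and by $\sqrt{\log T}$ for $4/3\le p<2$.

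## 2 Problem Setup

We minimize $f:\mathbb R^d\to\mathbb R$ from a deterministic point $x_0$, using $T\ge2$ stochastic gradients $g_t=\nabla f(x_t)+\xi_t$. The history before query $t$ is $\mathscr F_{t-1}$. Arithmetic on vectors is coordinatewise, $\|\cdot\|$ is the Euclidean norm, and $q=p/(p-1)$.

### 2.1 Adaptive Moment Estimation (Adam)

We study the same recursion as Anonymous (2026). Starting from $m_{-1}=0$ and $v_{-1}=v\mathbf 1$, for $0\le t<T$,

$$
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad x_{t+1}=x_t-\frac{\gamma\, m_t}{\sqrt{v_t}+\epsilon}.
$$

### 2.2 Parameter settings

We fix $\beta_1\in[0,1)$. We allow any $\gamma>0$, any $\beta_2\in[1-1/T,1)$, and any $v,\epsilon\ge0$ with $b:=\sqrt v+\epsilon>0$. Put

$$
\lambda=\frac\gamma b,\qquad \tau=\frac b{\sqrt{1-\beta_2}},\qquad \eta=\lambda\tau .
$$

Here $\lambda$ is the initial effective stepsize. A gradient entry of size $\tau$ changes its denominator by a constant factor and moves its coordinate by about $\eta$.

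### 2.3 Technical assumptions

**Assumption 1 (Objective).** The gradient of $f$ is $L$-Lipschitz with $L>0$, and $f(x_0)-\inf f\le\Delta$.

**Assumption 2 (Noise).** For some $\sigma>0$ and all $t$, almost surely $\mathbb E[\xi_t\mid\mathscr F_{t-1}]=0$ and $\mathbb E[\|\xi_t\|^p\mid\mathscr F_{t-1}]\le\sigma^p$.

The conditional noise law may depend on the history, and its coordinates may be dependent.

**Performance measure.** The risk is

$$
\mathcal R=\sup\ \frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2,
$$

where the supremum is over all objectives and oracles satisfying Assumptions 1 and 2.

## 3 Main Results

Define the dimensionless quantities

$$
u=L\lambda T,\qquad \nu=\frac{\sigma T^{1/p}}\tau,\qquad \bar\nu=\sqrt d+\nu,\qquad \ell=d\log\Big(1+\big(\nu/\sqrt d\big)^p\Big),
$$

and the two heights

$$
\mathcal H=L\eta^2\ell,\qquad \mathcal P=L\eta^2\nu^2\,\frac{\min\{d,1+u\}^{2/q}}{1+u}.
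$$

The height $\mathcal H$ measures how far shocks can raise the objective, and $\mathcal P$ does the same for normalization bias. Our formula for the risk is

$$
\boxed{\ \Phi=L(\Delta+\mathcal P)\min\Big\{1,\frac{1+\nu}u\Big\}+L\mathcal H\min\Big\{1,\frac{\bar\nu}u\Big\}.\ } \tag{2}
$$

### 3.1 Telescoping over frozen blocks

Up to a deterministic factor in $[1,2]$, Adam's vector of effective stepsizes is a nonincreasing sequence $a_t\le\lambda$. Reusing a sample in the denominator creates the error $(a_{t-1}-a_t)\xi_t$.

Cut time into $J\asymp1+u$ blocks, and let $\bar h_t$ be the true gradient at the start of the current block. The decrements of $\sqrt{a_{t,i}}$ sum to at most $\sqrt\lambda$, so

$$
\sum_{t,i}|\bar h_{t,i}|\,(a_{t-1,i}-a_{t,i})\,|\xi_{t,i}|\le2\sqrt\lambda\sum_i\max_t\sqrt{a_{t-1,i}}\,|\bar h_{t,i}|\,|\xi_{t,i}| .
$$

Each coordinate is therefore charged for a single sample, and these samples lie in at most $\min\{d,J\}$ blocks. Inside a block the gradient is frozen, so Cauchy–Schwarz loses no power of $d$. This explains the factor $\min\{d,1+u\}$ in $\mathcal P$. Its saturation at $d\asymp u$ causes the second phase transition.

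### 3.2 Upper bound

**Theorem 1 (Upper bound uniform in all parameters).** *There are $c_0,C>0$, depending only on $(p,\beta_1)$, such that for all $d\ge1$, $T\ge2$ and $\gamma\le c_0b/L$,*

$$
\mathcal R\le C\Big(\Phi+\frac{\Phi^2}{\sigma^2T^{2/p-1}}\Big).
$$

The proof is in Appendices A–C.

### 3.3 Lower bound

**Theorem 2 (Lower bound for each stepsize).** *There are $c,T_0>0$, depending only on $(p,\beta_1)$, such that for all $d\ge2$, $T\ge\max\{T_0,(\sigma/b)^q\}$ and $\gamma>0$,*

$$
\mathcal R\ge c\,\Phi .
$$

*If $\nu\ge\sqrt d$, some admissible instance also has $\frac1T\sum_t\mathbb E\|\nabla f(x_t)\|\ge c\sqrt\Phi$.*

The proof is in Appendix E.

### 3.4 Comparison of the bounds and optimal rates

**Corollary 3 (Exact risk).** *Under the conditions of Theorem 2, for every $\gamma>0$,*

$$
\min\{\mathcal R,\sigma^2,b^2\}\asymp\min\{\Phi,\sigma^2,b^2\},
$$

*with constants depending only on $(p,\beta_1)$.*

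In the next three statements, $p,\beta_1,L,\sigma,v,\epsilon$ and $\Delta>0$ are fixed and $T$ is large. Constants and thresholds may depend on these parameters, but **not on $d\ge2$**. The upper bounds also hold for $d=1$.

**Proposition 4 (Stepsize optimization).** *For $\beta_2=1-1/T$, we have $\inf_\gamma\mathcal R\asymp\min\{1,r_T(d)\}$, where*

$$
r_T(d)=\begin{cases}
T^{\frac1p-1}\sqrt{d\log\dfrac{eT^{2/p-1}}d}+T^{\frac3p-\frac52}\min\Big\{d,\,T^{\frac{2(p-1)}{3p-2}}\Big\}^{\frac{2(p-1)}p}, & d\le T^{2/p-1},\\[3mm]
\min\Big\{d^{\frac{3-p}4}\,T^{-\frac{(p-1)(p+2)}{4p}},\ \ d^{\frac{2-p}6}\,T^{-\frac{p^2+2p-4}{6p}}\Big\}, & d>T^{2/p-1}.
\end{cases}
$$

For fixed $d$ this is (1). For $p=2$ it reads $\min\{d^{1/4}T^{-1/2},T^{-1/3}\}$.

**Corollary 5 (Critical dimension).** *Let $\beta_2=1-1/T$, let $d=\lceil T^\alpha\rceil$ with $\alpha>0$, and put $p_*=(6+2\sqrt2)/7\approx1.261$. Then $\inf_\gamma\mathcal R$ decays polynomially if $\alpha<\alpha_*(p)$ and is $\Theta(1)$ otherwise, where*

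$$
\alpha_*(p)=\begin{cases}
0, & 1<p\le 6/5,\\
(5p-6)/(4p-4), & 6/5<p\le p_*,\\
2-2/p, & p_*<p\le 4/3,\\
(p^2+2p-4)/(p(2-p)), & 4/3<p<2,\\
\infty, & p=2.
\end{cases}
$$

*At $p_*$ this function jumps from $1-1/\sqrt2$ to $\sqrt2-1$.*

**Proposition 6 (Memory optimization).** *We have*

$$
\inf_{\gamma>0,\ 1-1/T\le\beta_2<1}\mathcal R\ \asymp\ \min\Big\{1,\ \ d^{\frac{3-p}4}\,T^{-\frac{p-1}p},\ \ d^{\frac{2-p}6}\,T^{-\frac{2(p-1)}{3p}}\Big\},
$$

*and $\beta_2=1-T^{-2/p}$ attains this order for every $d$.*

Appendix D derives these four statements from Theorems 1 and 2.

## 4 Proof Sketch

### 4.1 Upper bound

**Step 1: Choose the norm.** The average squared gradient is at most an energy times a bounded random weight, which records how large the denominator became. We use a Lorentz norm that controls expectations against this weight. Martingale inequalities remain valid in it (Lemma 2).

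**Step 2: Descend by blocks.** We apply smoothness once per block and expand the momentum into lags (Lemma 4). Telescoping then bounds the linear noise term and the block displacements (Lemmas 5 and 6).

**Step 3: Close the estimate.** Every occurrence of the energy on the right side has a small coefficient or lies under a square root. It can be absorbed without losing a logarithm.

### 4.2 Lower bound

**Step 1: Separate height from gradient.** Every instance has the form $F(y)(1+\sin(x_1/\rho))$, with $y=(x_2,\dots,x_d)$. If a shock slows $x_1$, any height gained in $F$ becomes a lasting gradient in $x_1$ (Lemma 7).

**Step 2: Supply the height.** The initial gap supplies $\Delta$ (Lemma 8). A dense shock or a staircase supplies $\mathcal H$ (Lemmas 9 and 10). Pushing about $\min\{d,1+u\}$ coordinates uphill, one after another, supplies $\mathcal P$ (Lemma 11).

## 5 Related Work

The closest works are Anonymous (2026) and Jin et al. (2026). From the former we take the plateau, the freezing shock, the uphill drift with a rare compensator, and the pathwise removal of the preconditioner. From the latter we take the staircase and the use of shocks of growing size. Yu et al. (2026) earlier showed that denominator memory can hold Adam on a slope. We add the block estimate, the choice of norm, and multidimensional instances that match at each stepsize.

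Jiang (2027) finds the threshold $6/5$ for AdaGrad on a fixed problem in fixed dimension. The threshold $4/3$ appears in upper bounds for AdaGrad (Liu, 2026a) and for Adam with randomized stepsizes (Liu, 2026b; Pang, 2026). Kim & Fan (2026) study the expected $\ell_1$ gradient norm under coordinatewise assumptions. With $\beta_1\to1$, shorter memory and tuned offsets, they attain the optimal heavy-tailed exponent, which the family studied here misses for $p<2$. They also prove a lower bound for a shared offset, in a dimension chosen as a function of $T$, using one coordinate that is driven uphill.

Several of our tools are classical. Telescoping monotone stepsizes is used by Chen et al. (2019), and the logarithmic potential by Ward et al. (2019) and Défossez et al. (2022). Blocks of inverse-stepsize length are standard in stochastic approximation (Kushner & Yin, 2003). The norm is of the type introduced by Lorentz (1951), and Lemma 2 follows the good-$\lambda$ method of Burkholder (1973).

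## 6 Conclusion

Formula (2) describes Adam with fixed $\beta_1$ and $\beta_2\ge1-1/T$ throughout the range in which its risk is small. The threshold $6/5$ is specific to low dimension and to $\beta_2=1-1/T$. Growing dimension raises it, and longer memory removes it.

Our result has three limits. For $\gamma>c_0b/L$ we prove that the risk is at least $c\min\{\sigma^2,b^2\}$, but we do not determine its size. The lower bound at each stepsize needs two coordinates. Shorter memory and $\beta_1\to1$ are not covered.

## A Notation and Pathwise Bounds

Outside Appendix D, the constants $c,C$ depend only on $(p,\beta_1)$. Unmarked time sums run over $0\le t<T$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathscr F_t]$. Write

$$
h_t=\nabla f(x_t),\quad \lambda_t=\frac\gamma{\sqrt{v_t}+\epsilon},\quad \Gamma_t=\sum_{s\le t}g_s^2,\quad \omega_t=\beta_2^{(t+1)/2},\quad a_t=\omega_t\lambda_t,\quad \pi_l=(1-\beta_1)\beta_1^l .
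$$

Define the random variables

$$
A=\sum_{t,i}\lambda_{t,i}h_{t,i}^2,\qquad H=\frac1L\max_{t<T}\|h_t\|^2,\qquad Q=\sum_{t,i}\lambda_{t,i}^2\max\{g_{t,i}^2,\xi_{t,i}^2\},
$$

$$
Y=\frac1\tau\Big(\sum_t\|\xi_t\|^2\Big)^{1/2},\qquad N=\eta^2d\log(1+Y^2/d).
$$

**Lemma 1 (Pathwise bounds).** *Coordinatewise, for $-1\le s\le t<T$,*

$$
\tfrac12\le\omega_t\le1,\qquad a_t\le a_s\le\lambda,\qquad \lambda_t\le2a_s\le2\lambda_s,\qquad \frac\eta{\tau+\sqrt{\Gamma_t}}\le\lambda_t\le\frac{2\eta}{\sqrt{\tau^2+\Gamma_t}}. \tag{3}
$$

*For $0\le t<T$,*

$$
x_{t+1}-x_t=-\sum_{l=0}^t\pi_l\lambda_tg_{t-l},\qquad \lambda_t|g_t|\le2\eta,\qquad \sum_s|x_{s+1}-x_s|\le2\sum_s\lambda_s|g_s|. \tag{4}
$$

*Moreover, $Q\le4\lambda A+8N$ and $\mathbb EY^p\le\nu^p$.*

*Proof.* The first three claims in (3) follow from $\beta_2^T\ge1/4$ and $\sqrt{v_t}+\epsilon\ge\sqrt{\beta_2}(\sqrt{v_{t-1}}+\epsilon)$. Also, $v_t$ lies between $v+(1-\beta_2)\Gamma_t$ and one quarter of that quantity. Hence

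$$
\tfrac12\sqrt{b^2+(1-\beta_2)\Gamma_t}\le\sqrt{v_t}+\epsilon\le b+\sqrt{(1-\beta_2)\Gamma_t},
$$

which completes (3). Unrolling $m_t$ and using (3) gives (4).

Let $\zeta_t=\min\{|g_t|,|\xi_t|\}$, so that $\max\{|g_t|,|\xi_t|\}\le\zeta_t+|h_t|$. By (3) and the concavity of the logarithm,

$$
\sum_{t,i}\lambda_{t,i}^2\zeta_{t,i}^2\le4\eta^2\sum_{t,i}\frac{\zeta_{t,i}^2}{\tau^2+\sum_{s\le t}\zeta_{s,i}^2}\le4\eta^2\sum_i\log\Big(1+\tau^{-2}\sum_t\xi_{t,i}^2\Big)\le4N.
$$

Together with $\sum\lambda_{t,i}^2h_{t,i}^2\le2\lambda A$, this bounds $Q$. Finally, $Y^p\le\tau^{-p}\sum_t\|\xi_t\|^p$. $\square$

By (4), the iterates stay in a deterministic bounded set. Thus $h_t$, $\lambda_t\xi_t$, $A$, $H$ and $Q$ are bounded, which justifies every absorption below.

## B A Norm Fitted to the Denominator

For $z\ge0$ and a random variable $X\ge0$, put

$$
w(z)=\min\Big\{z,\frac{z+\nu z^{1/q}}u\Big\},\qquad \|X\|_w=\frac1{w(1)}\int_0^\infty w\big(\mathbb P(X>x)\big)\,dx .
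$$

The function $w$ is increasing and concave, and $w(\delta z)\le\delta^{1/q}w(z)$ for $0\le\delta\le1$. The functional $\|\cdot\|_w$ is monotone and homogeneous, with $\|1\|_w=1$.

It is also subadditive. Indeed, on $[0,1]$ the function $w$ is a positive mixture of the functions $z\mapsto\min\{z,s\}$, and

$$
\int_0^\infty\min\{\mathbb P(X>x),s\}\,dx=\inf_{y\ge0}\{sy+\mathbb E(X-y)_+\}
$$

is subadditive in $X$. The weighted arithmetic-geometric mean inequality then gives, for $0<\theta<1$,

$$
\|X_1^\theta X_2^{1-\theta}\|_w\le\|X_1\|_w^\theta\|X_2\|_w^{1-\theta}. \tag{5}
$$

**Lemma 2 (Martingale inequalities).** *Let $(X_t)$ be bounded and adapted.*

*(i) If $X_t\ge0$, then $\|\sum X_t\|_w\le C\|\sum\mathbb E_{t-1}X_t+\max X_t\|_w$.*

*(ii) If the $X_t$ are Euclidean martingale differences with $\|X_t\|\le K$ for a constant $K$, then*

$$
\Big\|\max_e\big\|\textstyle\sum_{t<e}X_t\big\|^2\Big\|_w\le C\big\|\textstyle\sum\mathbb E_{t-1}\|X_t\|^2+K^2\big\|_w .
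$$

*Proof.* In either case let $S$ and $R$ be the variables inside the left and right norms. We claim that for $x>0$ and $0<\delta\le1/4$,

$$
\mathbb P(S>4x,\ R\le\delta x)\le4\delta\,\mathbb P(S>x).
$$

Condition on the history at the first time when the partial sum in (i), or its squared norm in (ii), exceeds $x$. Keep each later term only if the predictable sum in $R$, up to and including that term, is at most $\delta x$. On the event in the claim, no term is discarded.

In case (i), the kept terms sum to more than $2x$ on that event, while their sum has conditional mean at most $\delta x$. In case (ii), the norm at the crossing is at most $\frac32\sqrt x$ on that event. The kept martingale must then reach norm $\frac12\sqrt x$, while its conditional second moment is at most $\delta x$. Markov's and Doob's inequalities prove the claim.

Thus $w(\mathbb P(S>4x))\le(4\delta)^{1/q}w(\mathbb P(S>x))+w(\mathbb P(R>\delta x))$. Integration gives $\frac14\|S\|_w\le(4\delta)^{1/q}\|S\|_w+\delta^{-1}\|R\|_w$. Choose $\delta$ with $(4\delta)^{1/q}=1/8$. $\square$

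**Lemma 3 (Norm of the logarithmic potential).** *We have $w(1)L\|N\|_w\le C\mathcal H\min\{1,\bar\nu/u\}$.*

*Proof.* Put $X=\log(1+(Y/\sqrt d)^p)$ and $\kappa=(\nu/\sqrt d)^p$. Then $N\le2\eta^2dX$. Jensen's and Markov's inequalities give

$$
\mathbb EX\le\log(1+\kappa),\qquad \mathbb P(X>x)\le\frac\kappa{e^x-1}.
$$

Let $I=\int_0^\infty\mathbb P(X>x)^{1/q}dx$. If $\kappa\le1$, then $\nu I\le C\nu\kappa^{1/q}=C\sqrt d\,\kappa$. If $\kappa>1$, then $I\le\log(1+\kappa)+q$. In both cases $\nu I\le C\bar\nu\log(1+\kappa)$. Now use $w(1)\|X\|_w\le\min\{\mathbb EX,(\mathbb EX+\nu I)/u\}$. $\square$

## C Proof of the Upper Bound

Assume $L\lambda\le c_0<1$. The constants $C$ do not depend on $c_0$ until it is chosen in Section C.4.

### C.1 Descent over blocks

Take the block length $n=1$ if $d\le u$, and $n=\min\{T,\lfloor c_0/(L\lambda)\rfloor\}$ otherwise. Put $J=\lceil T/n\rceil$ and $k=\min\{d,J\}$. In the second case $J\le1+2u/c_0$, so in both cases

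$$
nL\lambda\le c_0,\qquad k\le\frac2{c_0}\min\{d,1+u\}. \tag{6}
$$

Let $t_j=\min\{jn,T\}$, and let $I_j=\{t_j,\dots,t_{j+1}-1\}$ for $0\le j<J$. Let $D_j$ be the diameter of $\{x_t:t_j\le t\le t_{j+1}\}$. For $t\in I_j$, define the predictable vectors $\bar h_t=h_{t_j}$ and $\psi_t=\sqrt{a_{t_j-1}}\,|h_{t_j}|$. Finally, put

$$
D=\sum_jD_j^2,\qquad B=\sum_t\|\psi_t\|^2,\qquad Z_l=\max_{e\le T-l}\Big|\sum_{s<e}\langle\bar h_s,\lambda_{s+l}\xi_s\rangle\Big|\quad(0\le l<T).
$$

These variables are also bounded.

**Lemma 4 (Block descent).** *On every path,*

$$
A+H\le C\Big(\Delta+LD+LQ+\sum_l\pi_lZ_l\Big),\qquad B\le\frac2{c_0}\min\{1,u\}\,(\Delta+A+LD).
$$

*Proof.* Apply smoothness once in each block and use (4). For every block endpoint $e$,

$$
f(x_e)-f(x_0)\le-\sum_l\pi_l\sum_{s<e-l}\langle\bar h_{s+l},\lambda_{s+l}g_s\rangle+\frac L2D .
$$

Write the inner product as

$$
\langle\bar h_{s+l}-\bar h_s,\lambda_{s+l}g_s\rangle+\langle\bar h_s,\lambda_{s+l}h_s\rangle+\langle\bar h_s,\lambda_{s+l}\xi_s\rangle .
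$$

Since $\sum_s\|\bar h_{s+1}-\bar h_s\|^2\le L^2D$, we have $\sum_s\|\bar h_{s+l}-\bar h_s\|^2\le l^2L^2D$. The first terms therefore sum to at most $2lL\sqrt{DQ}$ in absolute value. The second term is at least $\frac12\langle h_s,\lambda_{s+l}h_s\rangle-\lambda\|h_s-\bar h_s\|^2$, and $\lambda\sum_s\|h_s-\bar h_s\|^2\le n\lambda L^2D\le LD$. The third terms sum to at most $Z_l$ in absolute value. Keeping the descent only for $l=0$ gives

$$
f(x_e)-\inf f+\frac{\pi_0}2\sum_{s<e}\langle h_s,\lambda_sh_s\rangle\le\Delta+CL(D+Q)+\sum_l\pi_lZ_l .
$$

Taking $e=T$ bounds $A$. Since $\|\nabla f\|^2\le2L(f-\inf f)$, we also have $H\le4\max_j(f(x_{t_j})-\inf f)+2LD$. This proves the first claim.

For $j\ge1$ and $t\in I_{j-1}$, we have $a_{t_j-1}\le\min\{\lambda_t,\lambda\}$. Hence

$$
n\|\psi_{t_j}\|^2\le2\sum_{t\in I_{j-1}}\langle h_t,\lambda_th_t\rangle+2n\lambda L^2D_{j-1}^2 .
$$

The first block contributes at most $2nL\lambda\Delta$ to $B$. So $B\le2(\Delta+A+LD)$, which suffices when $u>c_0$. If $u\le c_0$, then $n=T$ and $B\le2u\Delta$. $\square$

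### C.2 The linear noise term

**Lemma 5 (Block telescoping).** *With $P_0=\lambda\sigma^2T^{2/p-1}k^{2/q}$,*

$$
\|Z_l\|_w\le C(l+1)\sqrt{P_0\|B\|_w}+C\sqrt{L\|H\|_w\|Q\|_w}.
$$

*Proof.* If $\|B\|_w=0$, then $Z_l=0$. Otherwise define the number $\Theta>0$ by

$$
k\Theta^p=\sigma^pT^{1-p/2}\|B\|_w^{p/2},\qquad\text{so that}\qquad \sqrt\lambda\,k\Theta=\sqrt{P_0\|B\|_w}.
$$

Put $r_s=\|\psi_s\|\|\xi_s\|$ and $U=\sum_s\mathbb E_{s-1}r_s^p$. Hölder's inequality gives $U\le\sigma^pT^{1-p/2}B^{p/2}$, so $\|U\|_w\le k\Theta^p$ by (5).

Split $\xi_s=\xi'_s+\xi''_s$, where $\xi'_s=\xi_s\mathbf 1\{r_s\le\Theta\}$. Since $\mathbb E_{s-1}\xi'_s=-\mathbb E_{s-1}\xi''_s$,

$$
\omega_{s+l}\lambda_{s+l}\xi_s=a_{s+l}\xi''_s-a_{s-1}\mathbb E_{s-1}\xi''_s+a_{s-1}(\xi'_s-\mathbb E_{s-1}\xi'_s)-(a_{s-1}-a_{s+l})\xi'_s . \tag{7}
$$

The factor $\omega_{s+l}^{-1}$ is deterministic and at most $2$. We bound the contributions of the four terms to $Z_l$, using $\sqrt{a_{s-1}}\,|\bar h_s|\le\psi_s$ throughout.

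*Large samples.* The first term contributes at most $2\sum_sX_s$, where $X_s=\langle|\bar h_s|,a_s|\xi''_s|\rangle$ is adapted. We have both $X_s\le\sqrt\lambda\,\Theta^{1-p}r_s^p$ and $X_s\le\sqrt{LHQ}$. Lemma 2(i) and (5) give

$$
\Big\|\sum_sX_s\Big\|_w\le C\sqrt\lambda\,k\Theta+C\sqrt{L\|H\|_w\|Q\|_w}.
$$

*Truncation bias.* The second term contributes at most $2\sqrt\lambda\,\Theta^{1-p}U$, whose norm is at most $2\sqrt\lambda\,k\Theta$.

*Centered small samples.* The third term yields a martingale with increments at most $4\sqrt\lambda\,\Theta$ and predictable variation at most $4\lambda\Theta^{2-p}U$. By Lemma 2(ii) and (5), its maximum has norm at most $C\sqrt{\lambda k}\,\Theta$.

*Stepsize decrements.* We have

$$
a_{s-1}-a_{s+l}\le2\sqrt{a_{s-1}}\,(\sqrt{a_{s-1}}-\sqrt{a_{s+l}}),\qquad \sum_s(\sqrt{a_{s-1}}-\sqrt{a_{s+l}})\le(l+1)\sqrt\lambda .
$$

So the fourth term contributes at most $4(l+1)\sqrt\lambda\sum_i\max_s\psi_{s,i}|\xi'_{s,i}|$.

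Assign each coordinate to a block in which its maximum is attained. At most $k$ blocks are used. Since $\psi_s$ is constant on $I_j$, Cauchy–Schwarz bounds the sum of the maxima assigned to $I_j$ by $(\sum_{s\in I_j}\|\psi_s\|^2\|\xi'_s\|^2)^{1/2}$. A second application, over the blocks used, gives

$$
\sum_i\max_s\psi_{s,i}|\xi'_{s,i}|\le\sqrt{kV},\qquad V=\sum_sr_s^2\mathbf 1\{r_s\le\Theta\}.
$$

By Lemma 2(i), $\|V\|_w\le C(\Theta^{2-p}\|U\|_w+\Theta^2)\le Ck\Theta^2$. The fourth contribution therefore has norm at most $C(l+1)\sqrt\lambda\,k\Theta$. $\square$

### C.3 Displacement inside blocks

**Lemma 6 (Block diameters).** *We have $L\|D\|_w\le C(c_0\|A\|_w+L\|Q\|_w+\mathcal P)$.*

*Proof.* If $n=1$, then (3), (4) and Jensen's inequality give $D\le4Q$. Suppose $n>1$, so that $d>u$.

Put $\theta=\sigma n^{1/p}$. We have $n\le2T/J$ and $J\ge\max\{1,u\}$. Since $1-2/p=2/q-1\le0$,

$$
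LJ\lambda^2\theta^2\le4L\eta^2\nu^2J^{2/q-1}\le16\,\mathcal P. \tag{8}
$$

By (4) and Jensen's inequality, $D\le4\sum_l\pi_lD^{(l)}$, where

$$
D^{(l)}=\sum_j\max_e\Big\|\sum_{s\in I'_j,\ s<e}\lambda_{s+l}g_s\Big\|^2,\qquad I'_j=\{s\ge0:s+l\in I_j\}.
$$

Fix $l$. The sets $I'_j$ are disjoint intervals of length at most $n$. The part $h_s$ of $g_s$ contributes at most $Cn\lambda A$, by Cauchy–Schwarz. For the noise, use (7) with the new truncation $\xi'_s=\xi_s\mathbf 1\{\|\xi_s\|\le\theta\}$. It satisfies

$$
\mathbb E_{s-1}\|\xi'_s\|^2\le\theta^2/n,\qquad \mathbb E_{s-1}\|\xi''_s\|\le\theta/n .
$$

Consider the last three terms of (7) in one block. The truncation bias moves the sum by at most $2\lambda\theta$. The martingale has increments at most $4\lambda\theta$ and predictable variation at most $4\lambda^2\theta^2$. By telescoping in each coordinate, the decrement term moves the sum by at most $2(l+1)\lambda(\sum_{s\in I'_j}\|\xi'_s\|^2)^{1/2}$. By Lemma 2, each squared maximum has norm at most $C(l+1)^2\lambda^2\theta^2$. Over all blocks this gives $C(l+1)^2J\lambda^2\theta^2$.

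For the first term of (7), put $X_s=\|a_s\xi''_s\|$. Its contribution is at most a constant times

$$
S=\sum_j\Big(\sum_{s\in I'_j}X_s\Big)^2\le Q+2\sum_j\sum_{s\in I'_j}X_s\widehat X_s,
$$

where $\widehat X_s$ is the sum of the earlier terms in the same block. The variable $\widehat X_s$ is predictable and $\mathbb E_{s-1}X_s\le\lambda\theta/n$. Hence

$$
\sum_j\sum_{s\in I'_j}\widehat X_s\,\mathbb E_{s-1}X_s\le\lambda\theta\sqrt{JS},\qquad \max_sX_s\widehat X_s\le\sqrt{QS}.
$$

Lemma 2(i), (5) and Young's inequality give $\|S\|_w\le C(\|Q\|_w+J\lambda^2\theta^2)$. Sum these estimates against $\pi_l$, and use (6) and (8). $\square$

### C.4 Closing the estimate and removing preconditioning

*Proof of Theorem 1.* Let $\mathcal E=\Delta+\|A\|_w+\|H\|_w+L\|D\|_w$, which is finite. Lemma 1 gives $L\|Q\|_w\le4c_0\mathcal E+8L\|N\|_w$. Since $P_0=L\eta^2\nu^2k^{2/q}/u$, Lemma 4 and (6) give $P_0\|B\|_w\le Cc_0^{-2}\mathcal P\mathcal E$. Combining Lemmas 4–6,

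$$
\mathcal E\le C(\Delta+\mathcal P+L\|N\|_w)+C\sqrt{c_0}\,\mathcal E+\frac C{c_0}\sqrt{\mathcal E\,(\mathcal P+L\|N\|_w)}.
$$

Fix $c_0$ so that $C\sqrt{c_0}\le1/2$. Young's inequality then gives $\mathcal E\le C(\Delta+\mathcal P+L\|N\|_w)$. Since $w(1)=\min\{1,(1+\nu)/u\}$, Lemma 3 yields

$$
Lw(1)\|A+H\|_w\le C\Phi. \tag{9}
$$

Put $G=\sum_t\|h_t\|^2$, $R=\mathbb EG/T$ and $\Sigma=\sigma^2T^{2/p-1}$. By (3), every $\lambda_{t,i}$ is at least $\lambda/(1+Y+\sqrt G/\tau)$. Also $G/T\le LH$. Therefore

$$
\frac GT\le L(A+H)W,\qquad W=\min\Big\{1,\frac{1+Y+\sqrt G/\tau}u\Big\}.
$$

The $L^p$ norm of $Y+\sqrt G/\tau$ is at most $\nu+\sqrt{TR}/\tau=\nu(1+\sqrt{R/\Sigma})$. By Hölder's inequality, every event $\mathcal S$ satisfies

$$
\mathbb E[W\mathbf 1_{\mathcal S}]\le\big(1+\sqrt{R/\Sigma}\big)\,w(\mathbb P(\mathcal S)).
$$

Apply this to $\mathcal S=\{A+H>x\}$, integrate over $x$, and use (9). We obtain $R\le C(1+\sqrt{R/\Sigma})\Phi$, and hence $R\le C(\Phi+\Phi^2/\Sigma)$. $\square$

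## D Proofs of the Optimized Rates

We record two elementary facts, which Appendix E also uses:

$$
\ell\ge\log(1+\nu^p),\qquad\text{and}\qquad \mathcal P\le L\eta^2\nu^2\le C_K\mathcal H\ \ \text{if }\nu\le K\sqrt d. \tag{10}
$$

The first follows from $d^{p/2}\le d$ and Bernoulli's inequality. The second follows from $2/q\le1$ and from $z^2\le C_K\log(1+z^p)$ on $[0,K]$.

*Proof of Corollary 3.* Theorem 2 gives the lower bound. If $L\lambda\le c_0$ and $\Phi\le\sigma^2$, Theorem 1 gives $\mathcal R\le2C\Phi$. If $\Phi>\sigma^2$, the upper bound is trivial. If $L\lambda>c_0$, then (10) and $\tau^2\ge b^2T$ give

$$
\Phi\ge(L\lambda)^2\tau^2\ell\min\{1,1/u\}\ge\frac{c_0^2\tau^2}{2T}\min\{1,\nu^2\}\ge\frac{c_0^2}2\min\{b^2,\sigma^2\},
$$

and the upper bound is again trivial. $\square$

From here to the end of this appendix, constants may depend on the fixed parameters. As $\gamma\to0$, we have $\Phi\to L\Delta$, and so $\mathcal R=O(1)$. Together with Corollary 3, this gives $\inf_\gamma\mathcal R\asymp\inf_\gamma\Phi$, uniformly in $d$ and $\beta_2$. The upper half of this relation holds for $d=1$ as well.

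Below we minimize the sum of a decreasing and an increasing function. Such a minimum is within a factor of two of their value where they cross.

*Proof of Proposition 4.* Here $\nu\asymp\nu_0:=T^{1/p-1/2}\ge1$ and $L\eta\asymp u/\sqrt T$. For $u\le\nu_0$ we have $\Phi\gtrsim1$, so consider $u\ge\nu_0$.

If $d\le\nu_0^2$, then $\ell\asymp d\log(e\nu_0^2/d)$ and

$$
\Phi\asymp\nu_0\Big[\frac1u+\frac{u\ell}T+\Big(\frac{\min\{d,u\}}T\Big)^{2/q}\Big].
$$

The function $1/u$ crosses the second term at height $\sqrt{\ell/T}$. It crosses the third at height $(\min\{d,T^{2/(q+2)}\}/T)^{2/q}$. Since $2/(q+2)=2(p-1)/(3p-2)$, this gives the first branch.

If $d>\nu_0^2$, then $\ell\asymp(Td)^{1-p/2}$, and (10) gives

$$
\Phi\asymp\frac{\nu_0}u+\frac\ell T\min\{u\sqrt d,u^2\}.
$$

The crossing height is $\min\{(\nu_0\ell\sqrt d/T)^{1/2},(\nu_0^2\ell/T)^{1/3}\}$, which is the second branch.

In both cases the crossing lies in the range $u\ge\nu_0$ exactly when the value of $\nu_0/u$ there is at most one. This accounts for the minimum with $1$. $\square$

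*Proof of Corollary 5.* In the first branch of $r_T$, the first term decays exactly when $\alpha<2-2/p$. The second decays exactly when

$$
\min\Big\{\alpha,\frac{2(p-1)}{3p-2}\Big\}<\frac{5p-6}{4(p-1)}.
$$

The second entry of this minimum satisfies the inequality exactly when $7p^2-12p+4>0$, that is, when $p>p_*$.

For $p\le4/3$, we have $\frac{5p-6}{4(p-1)}\le2-\frac2p\le\frac2p-1$, and both entries of the second branch of $r_T$ are at least one. This gives the first three cases.

For $p>4/3$, the first branch always decays. In the second branch, $\sqrt d>\nu_0$ shows that the minimum decays exactly when $\nu_0^2\ell/T$ does. That condition is $\alpha\,p(2-p)<p^2+2p-4$. Substituting $p_*$ gives the two values at the jump. $\square$

*Proof of Proposition 6.* Put $x=u/(1+\nu)$. If $x\le1$, then $\Phi\ge L\Delta$. Suppose $x\ge1$. Since $L\eta=u\sigma T^{-1/q}/\nu$, the last term of (2) equals $\sigma^2T^{-2/q}\,\ell\,u\min\{u,\bar\nu\}/\nu^2$.

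If $\nu\le\sqrt d$, use $\ell\ge\frac12\nu^pd^{1-p/2}$ and $(1+\nu)\nu^{p-2}\ge1$. If $\nu>\sqrt d$, use $\ell\ge d/2\ge d^{(3-p)/2}/2$ and $u\min\{u,\bar\nu\}\ge x\nu^2$. In both cases,

$$
\Phi\gtrsim\frac1x+T^{-2/q}d^{1-p/2}\min\{x\sqrt d,x^2\}.
$$

For $\beta_2=1-T^{-2/p}$, the number $\nu=\sigma/b$ is fixed, and (10) shows that this estimate is two-sided. Minimizing over $x$ proves the proposition. $\square$

## E Proof of the Lower Bound

By translation, take $x_0=0$. The condition $T\ge(\sigma/b)^q$ gives $\nu\le\sqrt T$. Throughout, $T$ exceeds a threshold depending only on $(p,\beta_1)$, and $T'=\lfloor T/4\rfloor$. Write $x=(x_1,y)$ with $y\in\mathbb R^{d-1}$.

Let $\chi(z)=3z^2-2z^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Then $0\le\chi'\le3/2$, and $\chi'$ is $6$-Lipschitz.

To *offer* $(z,r,\varepsilon)$ means to draw the noise $z$ with probability $r$, the noise $-z/\varepsilon$ with probability $\varepsilon r$, and zero otherwise. This law is centered. It satisfies Assumption 2 whenever

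$$
r\le\tfrac12,\qquad 0<\varepsilon\le1,\qquad 2r\|z\|^p\le\varepsilon\sigma^p. \tag{11}
$$

A nonzero draw is called a *shock*. The noise is zero at all times not mentioned in a construction.

### E.1 Turning height into a lasting gradient

**Lemma 7 (Holding lemma).** *Let $F:\mathbb R^{d-1}\to[0,E]$ be $(L/4)$-smooth, with $E>0$ and $F(0)\le\Delta$. Let $K\ge1$, $\kappa>0$ and $M\ge0$ satisfy $L\eta^2M^2\le KE$. Then*

$$
f(x)=F(y)\big(1+\sin(x_1/\rho)\big),\qquad \rho^2=\frac{64KE}L\max\{1,u/\kappa\},
$$

*satisfies Assumption 1. Suppose that, on an event $\mathcal S$, the first coordinate receives nonzero noise at most $M$ times and*

$$
\sum_{t:\,h_{t,1}\ne0}\lambda_{t,1}\le K\lambda T/\kappa .
$$

*Suppose also that $\mathbb E[F(y_t)\mid\mathcal S]\ge E/2$ for all $t\ge T/2$. Then, for $j=1,2$,*

$$
\frac1T\sum_t\mathbb E\|h_t\|^j\ge c\,\mathbb P(\mathcal S)\Big(\frac{LE}K\min\{1,\kappa/u\}\Big)^{j/2}.
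$$

*Proof.* We have $f\ge0$ and $f(0)\le\Delta$. Since $F\ge0$ is $(L/4)$-smooth, $\|\nabla F\|^2\le LE/2$. The gradient of $f$ is locally Lipschitz, and almost everywhere

$$
\|\nabla^2f\|\le L/2+E/\rho^2+\|\nabla F\|/\rho\le L .
$$

We also have $|h_{t,1}|\le E/\rho$. On $\mathcal S$, inequality (4) bounds the total travel of the first coordinate by

$$
4\eta M+\frac{2K\lambda TE}{\kappa\rho}\le\frac\rho2+\frac\rho{32}.
$$

Hence $\cos(x_{t,1}/\rho)\ge1/2$ and $\|h_t\|\ge F(y_t)/(2\rho)$ on $\mathcal S$. Take conditional expectations and apply Jensen's inequality. $\square$

In every application, $K$ depends only on $(p,\beta_1)$. Denote the terms of (2) that contain $\Delta$, $\mathcal P$ and $\mathcal H$ by $\Phi_\Delta$, $\Phi_{\mathcal P}$ and $\Phi_{\mathcal H}$.

### E.2 The initial gap

**Lemma 8.** *If $\nu\le1$ or $\Delta\ge\mathcal H$, then $\mathcal R\ge c\Phi_\Delta$.*

*Proof.* We may assume $\Delta>0$. Take $F\equiv E=\Delta$. If $\nu\le1$, use no noise and apply Lemma 7 with $M=0$, $\kappa=1$ and $K=2$.

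Let $\nu>1$ and $M=\lceil\sqrt{\log_2\nu}\,\rceil$. By (10), $L\eta^2M^2\le C\Delta$. Put $n_j=\lfloor2^{-j^2}T\rfloor$ for $0\le j\le M+1$. Since $\nu\le\sqrt T$, we have $n_{M+1}\ge T^{1/4}\ge4M$ for large $T$.

For $1\le j\le M$, during the window $[n_{j+1},n_j)$ and until its first shock, offer

$$
(z_je_1,\ 2j/n_j,\ 1),\qquad z_j=\sigma\big(n_j/(4j)\big)^{1/p}.
$$

This satisfies (11). The window has length at least $n_j/2$, so it has no shock with probability at most $e^{-2j}$. The event $\mathcal S$ that all $M$ windows have a shock therefore has probability at least $1/2$.

Put $\mu=\Delta/\rho$. Then $g_{0,1}=\mu$ and $|h_{t,1}|\le\mu$. On $\mathcal S$, for $t\ge n_j$, we thus have $\sqrt{\Gamma_{t,1}}\ge\max\{\mu,z_j-\mu\}\ge z_j/2$. Since $z_j\ge\tau\nu2^{-j^2/p}/(8j)$, inequality (3) gives

$$
\sum_t\lambda_{t,1}\le2\lambda n_M+\sum_{j=1}^M\frac{4\eta\,n_{j-1}}{z_j}\le\frac{\lambda T}\nu\Big(2+32\sum_{j\ge1}j\,2^{j^2/p-(j-1)^2}\Big).
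$$

The series converges because $p>1$. Apply Lemma 7 with $\kappa=\nu$. $\square$

### E.3 One dense shock

Put $r_0=(\nu/\bar\nu)^p/(4T)$. The offer $(z,r_0,1)$ satisfies (11) whenever $\|z\|\le\sqrt2\,\tau\bar\nu$. Repeating it for $t<T'$, until the first shock, produces a shock with probability at least $(\nu/\bar\nu)^p/32$.

**Lemma 9.** *If $\nu\le2^{32}\sqrt d$, then $\mathcal R\ge c\Phi_{\mathcal H}$.*

*Proof.* Use this offer with $z=\tau(\bar\nu,1,\dots,1)$, and let $\mathcal S$ be the event that a shock occurs. Put

$$
\delta=\frac{(1-\beta_1)\eta}2,\qquad F(y)=\frac{L\delta^2}{24}\sum_i\chi(|y_i|/\delta),\qquad E=\frac{(d-1)L\delta^2}{24}.
$$

Since $\nabla f(0)=0$, nothing moves before the shock. By (3), the shock moves each $y_i$ by at least $\delta$ in one step. After that, the partial derivative in $y_i$ is zero and momentum carries $y_i$ outward. So $F(y_t)=E$ from then on.

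From the shock onward, $\lambda_{t,1}\le2\lambda/\bar\nu$. Apply Lemma 7 with $M=1$ and $\kappa=\bar\nu$. In the stated range of $\nu$, we have $\mathbb P(\mathcal S)E\ge c\mathcal H$. $\square$

### E.4 A staircase in all remaining coordinates

In this section and the next, $\nu>2^{32}\sqrt d$. Both constructions first offer $(\tau\bar\nu e_1,r_0,1)$ for $t<T'$, until the first shock. The event $\mathcal S$ that this shock occurs has probability at least $1/128$.

In both constructions, $F$ and $\nabla F$ vanish at $0$. So at time $T'$ the $y$ coordinates have zero position, zero momentum and $\Gamma=0$, and $h_{t,1}=0$ up to that time. On $\mathcal S$, the conditions of Lemma 7 on the first coordinate hold with $M=1$, $\kappa=\bar\nu$ and any $K\ge2$. It remains to raise $F$ during $[T',2T')$.

**Lemma 10.** *If $\nu>2^{32}\sqrt d$, then $\mathcal R\ge c\Phi_{\mathcal H}$.*

*Proof.* Put $J=\lfloor\log_4(\nu/\sqrt d)\rfloor\ge16$, $\alpha=(1-\beta_1)\eta/4$ and $\delta=(1-\beta_1)\alpha/4$. Define

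$$
F(y)=\frac{L\delta^2}{24}\sum_i\sum_{j=0}^{J-1}\chi\Big(\frac{y_i-j\alpha}\delta\Big),\qquad E=\frac{(d-1)JL\delta^2}{24}\asymp\mathcal H .
$$

The partial derivatives in $y$ vanish outside the disjoint intervals $(j\alpha,j\alpha+\delta)$. All $y$ coordinates will receive the same noise, so we describe one of them. Its *rest point* is the position it would have at time $T$ if all further gradients were zero.

Say that the coordinate is *ready for stage $j$* at time $t$ if its rest point is $j\alpha$ and

$$
y_t\in[j\alpha-\delta,j\alpha],\qquad m_{t-1}\le0,\qquad \tau+\sqrt{\Gamma_{t-1}}\le2^j\tau .
$$

It is ready for stage $0$ at time $T'$. A noiseless step preserves readiness, because the true gradient vanishes on this interval.

Suppose that it is ready for stage $j<J$ and receives $g_t=-z$. The new rest point is continuous in $z$ and equals $j\alpha$ at $z=0$. At $z=2^j\tau$, inequality (3) shows that the first step is at least $(1-\beta_1)\eta/2=2\alpha$. Hence there is a least $z_t\in(0,2^j\tau]$ that makes the rest point $(j+1)\alpha$. This number is predictable.

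With $g_t=-z_t$, let $s$ be the length of the first step. Under zero further gradients, the step taken $l$ times later has length at most $2\beta_1^ls$, and the total travel lies in $[\alpha,\alpha+\delta]$. Thus $2\delta\le s\le2\alpha$. The first step therefore jumps over $(j\alpha,j\alpha+\delta)$. The coordinate then stays in $[j\alpha+\delta,(j+1)\alpha]$, where the true gradient is indeed zero.

Fix $n_0\ge1$, depending only on $\beta_1$, with $4\alpha\beta_1^{n_0}/(1-\beta_1)\le\delta$. After $n_0$ noiseless steps, the coordinate is ready for stage $j+1$.

In each stage, until its first shock, the oracle offers

$$
\Big(-z_t(0,1,\dots,1),\ \ \frac{32J}T,\ \ \frac1{4J}\Big).
$$

It then waits $n_0$ steps. It stops permanently after a shock of the wrong sign, after the last stage, or at time $2T'$. Condition (11) holds because $J\le\log_2T$ and $256J^2\le2^J\le(\nu/(2^J\sqrt d))^p$.

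A wrong sign occurs in some stage with probability at most $1/4$. The total number of offers has mean at most $T/32$, so it exceeds $T/8$ with probability at most $1/4$. For large $T$ we have $T/8+Jn_0<T'$. Thus, given $\mathcal S$, with probability at least $1/2$ all stages finish and $F(y_t)=E$ for every $t\ge2T'$. Lemma 7 completes the proof. $\square$

### E.5 Uphill drift in successive coordinates

**Lemma 11.** *If $\nu>2^{32}\sqrt d$ and $\mathcal P\ge\mathcal H$, then $\mathcal R\ge c\Phi_{\mathcal P}$.*

*Proof.* Put $k=\min\{d-1,\lceil u\rceil\}$ and $n=\lfloor T'/k\rfloor$. Since $d\le2^{-64}T$, we have $n\ge T/(16k)$. Define

$$
\mu=\frac{\sigma n^{-1/q}}8,\qquad \delta=\frac{(1-\beta_1)\lambda\mu n}2,\qquad E=k\min\Big\{\frac{\mu\delta}3,\frac{L\delta^2}{24}\Big\},\qquad F(y)=\frac Ek\sum_{i=1}^k\chi(y_i/\delta).
$$

Then $F$ is $(L/4)$-smooth, and $0\le\partial f/\partial y_i\le\mu$ everywhere.

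Give $y_1,\dots,y_k$ consecutive slots of $n$ steps, starting at $T'$. During its slot, $y_i$ alone receives noise. The draws are independent, equal to $2\mu(2n-1)$ with probability $1/(2n)$ and to $-2\mu$ otherwise. This law is centered, and its $p$-th moment is at most $3(2\mu)^pn^{p-1}\le\sigma^p$.

Given $\mathcal S$, all draws in a slot equal $-2\mu$ with probability at least $1/2$. In that case the stochastic gradients of $y_i$ in the slot lie in $[-2\mu,-\mu]$. Moreover,

$$
\sqrt\Gamma\le2\mu\sqrt n\le\tau\nu/\sqrt T\le\tau,
$$

so its effective stepsize is at least $\lambda/2$. Therefore $y_i\ge\delta$ at the end of the slot. Afterwards its gradient is zero and its momentum carries it to the right. Every summand of $F$ is nonnegative, so $\mathbb E[F(y_t)\mid\mathcal S]\ge E/2$ for $t\ge2T'$.

Finally, $L\lambda n\ge u/(16k)\ge\min\{1,u\}/32$ and $k\ge\frac12\min\{d,1+u\}$. Hence

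$$
E\ge c\,k\lambda\mu^2n\min\{1,L\lambda n\}\ge c\,\lambda\sigma^2T^{2/p-1}k^{2/q}\min\{1,u\}\ge c\,\mathcal P .
$$

In particular $E\ge c\mathcal H\ge cL\eta^2$, so Lemma 7 applies. $\square$

### E.6 Combining the constructions

*Proof of Theorem 2.* Lemmas 9 and 10 give $\mathcal R\ge c\Phi_{\mathcal H}$ in all cases. Either Lemma 8 applies or $\Phi_\Delta\le\Phi_{\mathcal H}$. Either Lemma 11 applies or, by (10), $\Phi_{\mathcal P}\le C\Phi_{\mathcal H}$. Hence $\mathcal R\ge c\Phi$.

If $\nu\ge\sqrt d$, the event $\mathcal S$ has probability at least $1/128$ in all four constructions. Lemma 7 with $j=1$ then gives the second assertion. $\square$
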